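# GRADIENT DESCENT WITH A SLOWLY VARYING NON-CONVEX PENALTY REACHES THE BAYES MESSAGE-PASSING LIMIT FOR GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a non-convex penalty gain in sparse recovery if it must be minimized by plain gradient descent? We answer this question when the penalty may vary slowly during the run. The sensing matrix is Gaussian, the number of measurements is proportional to the dimension, and the signal has independent entries with a known law of finite variance. For every such law and every known Gaussian noise level, we construct a continuous curve of separable weakly convex penalties. A deterministic schedule follows this curve, up to an arbitrarily small but finely tuned correction. Under this schedule, gradient descent on regularized least squares, started at zero with any sufficiently small step size, asymptotically comes arbitrarily close to the error of Bayes approximate message passing. That error is known to be optimal among first order methods with a bounded number of iterations, and in general it is out of reach of convex penalties. For noiseless Bernoulli–Gaussian signals, a final stage gives exact recovery at every sampling rate above the message-passing threshold.

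***Index Terms*—** Sparse recovery, weak convexity, graduated non-convexity, gradient descent, approximate message passing.

## 1. INTRODUCTION

A basic task in compressive sensing is to estimate $\mathbf x^*\in\mathbb R^N$ from $M$ measurements

$$\mathbf y=\mathbf A\mathbf x^*+\mathbf e. \tag{1}$$

A common approach is to run gradient descent on the regularized least squares objective

$$G(\mathbf x)=\sum_{i=1}^N F(x_i)+\lambda\|\mathbf A\mathbf x-\mathbf y\|_2^2. \tag{2}$$

Chen and Gu [1] analyzed this method for weakly convex $F$. Under a null space condition, they proved recovery when the product of the non-convexity and the initial distance to $\mathbf x^*$ is small. Their simulations show a clear gain over the $\ell_1$ norm. Their theorem cannot explain the gain, because its null space condition is the same as that for $\ell_1$ [2, Theorem 2]. It does suggest a strategy: start with a convex penalty, and let the non-convexity grow as the distance shrinks.

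This paper determines how far that strategy can go when $\mathbf A$ is Gaussian and $M/N$ tends to a constant. The benchmark is Bayes approximate message passing (AMP) [3, 4], whose error is optimal among first order methods with a bounded number of iterations [5]. Convex penalties fall short of it. Under a mild technical condition, they leave a gap at high signal-to-noise ratio whenever the signal law is not log-concave [6]. For non-convex penalties, the concern is that descent stops at one of many poor local minima.

We show that, for every signal law of finite variance, a suitable slowly varying separable penalty takes gradient descent arbitrarily close to the Bayes AMP error. The iteration has no Onsager term and no memory, and its step size can be arbitrarily small. After a first convex stage, the iterate is always an approximate stationary point of the current objective. The penalties depend on the signal law, the sampling rate and the noise level.

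The proof rests on three facts about the large system limit.

1. A continuous curve of stationary points leads from a convex problem to any error level above the benchmark.
2. Along this curve, the Hessian has at most one direction of non-positive curvature.
3. That direction can be controlled by a small change of the scalar penalty.

We also give an explicit condition under which no such correction is needed.

## 2. PRELIMINARY

### 2.1. Measurement Model

The entries of $\mathbf A$ are i.i.d. $\mathcal N(0,1/M)$, and those of $\mathbf e$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. The entries of $\mathbf x^*$ are i.i.d. copies of $X$, where $0<\mathbb EX^2<\infty$. These three arrays are independent, and $M/N\to\delta\in(0,\infty)$.

On both $\mathbb R^N$ and $\mathbb R^M$ we use the inner product $\langle\mathbf u,\mathbf v\rangle=\mathbf u^{\mathrm T}\mathbf v/N$ and its norm $\|\cdot\|$. Thus $\|\mathbf x-\mathbf x^*\|^2$ is the mean squared error. Scalar functions act on vectors entrywise.

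### 2.2. The Message-Passing Limit

For $\tau>0$, let $Y=X+Z$, where $Z\sim\mathcal N(0,\tau^2)$ is independent of $X$. Put

$$R(\eta,\tau)=\mathbb E(\eta(Y)-X)^2,\qquad \hat\eta_\tau(y)=\mathbb E[X\mid Y=y],\qquad m(\tau^2)=R(\hat\eta_\tau,\tau).$$

With $m(0)=0$, the function $m$ is continuous, non-decreasing and smaller than $\mathbb EX^2$. If $p_Y$ is the density of $Y$, then

$$\hat\eta_\tau(y)=y+\tau^2p_Y'(y)/p_Y(y),\qquad \hat\eta_\tau'(y)=\operatorname{Var}(X\mid Y=y)/\tau^2. \tag{3}$$

Hence $\hat\eta_\tau$ is real analytic and non-decreasing. It grows at most linearly [7, Proposition 2].

Define

$$\tau_*^2=\max\{v\ge0:\ m(v)\ge\delta(v-\sigma^2)\},\qquad \mathcal E_*=m(\tau_*^2)=\delta(\tau_*^2-\sigma^2).$$

The number $\mathcal E_*$ is the limiting error of Bayes AMP. By definition,

$$m(v)<\delta(v-\sigma^2)\quad\text{for all }v>\tau_*^2. \tag{4}$$

When $\sigma=0$, the relevant threshold is $\delta_*=\sup_{v>0}m(v)/v$. We have $\mathcal E_*=0$ for $\delta>\delta_*$, and $\mathcal E_*>0$ for $\delta<\delta_*$.

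**Proposition 1.** *(Theorem 1 of [5], for the model above.) Consider an algorithm that performs a fixed number of multiplications by $\mathbf A$ and $\mathbf A^{\mathrm T}$, interleaved with fixed entrywise Lipschitz functions of $\mathbf y$ and of earlier iterates. The mean squared error of its output has a limit in probability, and this limit is at least $\mathcal E_*$.*

### 2.3. Smooth Weakly Convex Penalties

Let $\mathcal C$ be the space of $C^1$ functions on $\mathbb R$ whose derivative has finite limits at $\pm\infty$, with norm $|f|_{\mathcal C}=|f(0)|+\sup|f'|$. We describe a penalty by its derivative $f=F'\in\mathcal C$. Such an $F$ is weakly convex, since $F''$ is bounded.

A *denoiser* is a function $\eta\in\mathcal C$ with $\inf\eta'>0$. Its inverse is again a denoiser, and inversion is continuous in $\mathcal C$.

## 3. MAIN CONTRIBUTION

We first construct a curve of penalties whose stationary points lead from a convex problem to an error near $\mathcal E_*$. We then prove that gradient descent can follow it. The main result is Theorem 2.

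### 3.1. A Curve of Penalties

**Definition 1.** *A pair $(\tau,\eta)$, with $\tau>0$ and $\eta$ a denoiser, is* admissible *if*

$$R(\eta,\tau)=\delta(\tau^2-\sigma^2),\qquad \mathbb E\eta'(Y)<\delta,\qquad \mathbb E\eta'(Y)^2<\delta. \tag{5}$$

*Its penalty is given by*

$$f(u)=\mu\,\big(\eta^{-1}(u)-u\big),\qquad \mu=1-\mathbb E\eta'(Y)/\delta\in(0,1). \tag{6}$$

*The pair is* stable *if*

$$\mathbb E\big[\eta'(Y)(\eta(Y)-X)^2\big]<\delta\tau^2. \tag{7}$$

*It is* steerable *if $\eta$ is not of the form $\hat\eta_\tau(y)+c\,(y-\hat\eta_\tau(y))$ for a constant $c$.*

*An* admissible curve *is a family $(\tau_s,\eta_s)_{s\in[0,1]}$ of admissible pairs, continuous in $(0,\infty)\times\mathcal C$, with $\sup\eta_0'<1$.*

We write $f_s$ for the penalties of a curve. They depend continuously on $s$, and the first one is strongly convex.

**Lemma 1.** *For every $\mathcal E>\mathcal E_*$, there is an admissible curve of steerable pairs with $\delta(\tau_1^2-\sigma^2)<\mathcal E$.*

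*Proof.* See Section 4.1. □

The difficulty is the last inequality in (5), which the Bayes denoiser need not satisfy at intermediate noise levels. The proof shows that (4) always leaves enough room to repair this.

### 3.2. Convergence Analysis of the Gradient Method

**Definition 2.** *An $\varepsilon$-schedule along an admissible curve consists of numbers $0=s_0<\dots<s_k=1$ with $|f_{s_j}-f_{s_{j-1}}|_{\mathcal C}\le\varepsilon$, a partition of an interval $[0,T]$ into consecutive stages $I_0,\dots,I_k$ of length at least one, and penalties*

$$f^t=f_{s_j}+a(t)\phi_j\qquad(t\in I_j).$$

*Here $\phi_j\in C_c^\infty(\mathbb R)$, and $a$ is $C^1$ on each stage and zero on $I_0$. Both $|a(t)\phi_j|_{\mathcal C}$ and $|\dot a(t)\phi_j|_{\mathcal C}$ are at most $\varepsilon$. The schedule is* uncorrected *if $a\equiv0$.*

We take $\lambda=1/2$ in (2). Starting from $\mathbf x(0)=\mathbf 0$, the method is

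$$\mathbf x(n+1)=\mathbf x(n)-\kappa\nabla G_{n\kappa}(\mathbf x(n)),\qquad \nabla G_t(\mathbf x)=f^t(\mathbf x)+\mathbf A^{\mathrm T}(\mathbf A\mathbf x-\mathbf y). \tag{8}$$

The analysis takes place in a deterministic limit model. Let $g_0,g_1,\dots$ be independent standard Gaussian variables, independent of $X$. Let $\mathcal H$ be the Hilbert space of square integrable functions of $(X,g_0,g_1,\dots)$. Let $\mathcal G\subset\mathcal H$ be the closed linear span of the $g_j$, with orthogonal projection $\Pi$. Since $\mathcal H$ is separable, there is a linear isometry $U:\mathcal H\to\mathcal G$ whose range is orthogonal to $g_0$. Define

$$\mathsf A=U+\delta^{-1/2}\Pi:\mathcal H\to\mathcal G,\qquad \mathsf e=\sigma\sqrt\delta\,g_0. \tag{9}$$

Then $\mathsf A^*r=U^*r+\delta^{-1/2}r$ for $r\in\mathcal G$. The counterpart of $\nabla G$ is

$$\Gamma_f(\mathsf x)=f(\mathsf x)+\mathsf A^*\big(\mathsf A(\mathsf x-X)-\mathsf e\big).$$

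**Lemma 2.** *Fix a schedule, $\kappa$, and $n\le T/\kappa$. Let $\mathsf x(0)=0$ and $\mathsf x(j+1)=\mathsf x(j)-\kappa\Gamma_{f^{j\kappa}}(\mathsf x(j))$. Put*

$$\mathbf b_j=\mathbf A^{\mathrm T}(\mathbf A\mathbf x(j)-\mathbf y),\qquad \mathsf b_j=\mathsf A^*(\mathsf A(\mathsf x(j)-X)-\mathsf e).$$

*The joint empirical law of the entries of $(\mathbf x^*,\mathbf x(j),\mathbf b_j)_{j\le n}$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(X,\mathsf x(j),\mathsf b_j)_{j\le n}$.*

*Proof.* See Section 4.2. □

In the limit model, every admissible pair has an exact stationary point.

**Lemma 3.** *For an admissible pair there is a unique $h\in\mathcal H$ such that $\|h\|^2=\delta(\tau^2-\sigma^2)$ and*

$$h=\eta(Y)-X,\qquad Y=X+Z,\qquad Z=\delta^{-1/2}(\mathsf e-Uh). \tag{10}$$

*Here $Z\sim\mathcal N(0,\tau^2)$ is independent of $X$, and $z=X+h$ satisfies $\Gamma_f(z)=0$. Along an admissible curve, $z_s$ is continuous in $s$.*

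*Proof.* See Section 4.3. □

Write $d_0=f'(z)$. The Hessian at $z$ is $H_0=\mathsf A^*\mathsf A+d_0$, where a bounded random variable acts by multiplication.

**Lemma 4.** *For an admissible pair there are $c,\epsilon_0>0$ with the following property. If $d\in\mathcal H$ is bounded, $d\ge\inf f'-\epsilon_0$ and $\|d-d_0\|\le\epsilon_0$, then*

$$\langle(\mathsf A^*\mathsf A+d)\xi,\xi\rangle\ge c\|\xi\|^2\quad\text{for all }\xi\perp h. \tag{11}$$

*If the pair is stable, then $H_0\succeq c'I$ for some $c'>0$.*

*Proof.* See Section 4.4. □

Every two-dimensional subspace meets $h^\perp$ nontrivially. The spectral subspace of $H_0$ for $(-\infty,c)$ therefore has dimension at most one. So either $H_0$ is bounded below by a positive constant, or there is a unit vector $\zeta$ with

$$H_0\zeta=-\nu\zeta,\qquad \nu\ge0,\qquad \langle\zeta,h\rangle\ne0. \tag{12}$$

The next lemma shows that a change of the scalar penalty can act on this direction.

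**Lemma 5.** *If an admissible pair is steerable and (12) holds, then $\langle\zeta,\phi(z)\rangle\ne0$ for some $\phi\in C_c^\infty(\mathbb R)$.*

*Proof.* See Section 4.5. □

**Lemma 6.** *Suppose that each pair of an admissible curve is stable or steerable. For every $s$ there are a neighborhood $V$ of $s$, constants $r,C,c>0$, a unit vector $\zeta$ and a function $\phi\in C_c^\infty(\mathbb R)$ such that the following holds. If $s'\in V$ and $\|\mathsf x_0-z_{s'}\|\le r$, then the solution of*

$$\dot{\mathsf x}_t=-\Gamma_{f_{s'}}(\mathsf x_t)-\langle\zeta,\mathsf x_t-z_{s'}\rangle\,\phi(\mathsf x_t) \tag{13}$$

*satisfies $\|\mathsf x_t-z_{s'}\|\le Ce^{-ct}\|\mathsf x_0-z_{s'}\|$ for all $t\ge0$. If the pair at $s$ is stable, one can take $\phi=0$.*

*Proof.* See Section 4.6. □

The feedback in (13) uses quantities that a decoder cannot observe. However, the limit model is deterministic, so the feedback coefficient is a function of time fixed in advance. It can therefore be written into the schedule.

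**Theorem 1.** *(Following a curve.) Assume the model of Section 2.1, and let each pair of an admissible curve be stable or steerable. For every $\varepsilon>0$ there are an $\varepsilon$-schedule and $\kappa_0>0$, independent of $N$ and of the data, such that the following holds with probability tending to one. For all $0<\kappa\le\kappa_0$, all $j\ge1$ and all $n$ with $n\kappa\in I_j$, the iterates (8) satisfy*

$$\Big|\,\|\mathbf x(n)-\mathbf x^*\|^2-\delta(\tau_{s_j}^2-\sigma^2)\Big|\le\varepsilon,\qquad \|\nabla G_{n\kappa}(\mathbf x(n))\|\le\varepsilon. \tag{14}$$

*If all pairs are stable, the schedule can be taken uncorrected.*

*Proof.* See Section 4.7. □

Applying Theorem 1 to the curve of Lemma 1 gives the main result.

**Theorem 2.** *(Gradient descent reaches the message-passing limit.) Assume the model of Section 2.1, and let $\mathcal E>\mathcal E_*$. There is an admissible curve with the following property. For every sufficiently small $\varepsilon>0$, there are an $\varepsilon$-schedule along it and $\kappa_0>0$ such that, with probability tending to one, (14) holds and*

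$$\|\mathbf x(\lfloor T/\kappa\rfloor)-\mathbf x^*\|^2<\mathcal E\qquad\text{for all }0<\kappa\le\kappa_0.$$

*The curve depends only on $\delta$, $\sigma$, $\mathcal E$ and the law of $X$. The schedule and $\kappa_0$ depend in addition on $\varepsilon$.*

For fixed $\kappa$, the iteration (8) is covered by Proposition 1. Hence $\mathcal E_*$ cannot be replaced by a smaller number.

In the noiseless case, the run can be finished with the penalty used in the simulations of [1]. Up to scaling, its generalized gradient is

$$f(u)=\operatorname{sign}(u)(1-\beta|u|)_+,\qquad f(0)=0. \tag{15}$$

**Corollary 1.** *(Exact recovery.) In the model of Section 2.1, let $\sigma=0$ and $\delta>\max\{\delta_*,\mathbb P(X\ne0)\}$. A run as in Theorem 2 can be continued by generalized gradient steps on (2), with the penalty (15), so that with probability tending to one the iterates converge linearly to $\mathbf x^*$. This last stage uses a fixed $\beta$, geometrically decreasing steps $\kappa_n$, and geometrically increasing weights $\lambda_n$. None of these depends on $N$ or on the data.*

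*Proof.* See Section 4.8. □

### 3.3. Discussion

Deforming a convex penalty into a non-convex one goes back to graduated non-convexity [8]. Guarantees based on restricted strong convexity [9, 10] give the right order of measurements, but not a sharp threshold. Reweighted $\ell_1$ minimization improves on the $\ell_1$ threshold for certain amplitude laws [11]. Sharp analyses with $\ell_p$, SCAD and MCP penalties have used message passing as the solver [12, 13]. In particular, Sakata and Obuchi [13] vary the non-convexity during AMP and point out that better penalties remain to be designed.

Formula (6) is the standard passage between a denoiser and a penalty [6, 14]. The last inequality in (5) is the de Almeida–Thouless, or replicon, condition. The closest rigorous landscape result that we know is [15]. It proves local convexity of the TAP free energy near the Bayes AMP fixed point, and uses AMP to reach that neighborhood. Asymptotics of non-convex estimators are derived through message passing in [16, 17]. Theorem 2 supplies a route from the zero vector by small gradient steps alone.

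The small steps and the slow variation are essential to the statement. With large, specially chosen steps, a memoryless iteration can imitate orthogonal AMP [18]. Here one schedule works for all small step sizes.

Several tools are borrowed. Lemmas 2 and 3 use the conditioning and contraction arguments of Bolthausen [19]; see also [3]. The operator (9) encodes the known splitting of a Gaussian matrix product into a Gaussian part and an Onsager part [20]. Following a curve of possibly unstable equilibria by local feedback is the quasi-static method of Coron and Trélat [21]. The last stage follows [1], with geometric steps as in [22]. To our knowledge, Lemmas 1 and 5 and the two theorems are new.

The result has three main limits.

- The penalty changes with time and depends on the signal law. Nothing is claimed for a single fixed penalty.
- Before the last stage the penalties are smooth, so they are not sparseness measures in the sense of [1].
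- Where (7) fails, the iterate may pass along saddle points. The correction $a(t)$ must then be tuned accurately, and the dimension required may be very large. We give no quantitative bounds on $N$ or $T$.

## 4. PROOF

### 4.1. Proof of Lemma 1

*Proof.* **Step 1: a smoothing inequality.** Fix $\tau>\tau_*$ and put $a_0=\delta(\tau^2-\sigma^2)$. For $w>0$, let $\tilde\eta$ be the Bayes denoiser at noise variance $\tau^2+w$. Define

$$\eta^w(y)=\mathbb E\,\tilde\eta(y+\sqrt w\,g),\qquad g\sim\mathcal N(0,1).$$

This function is smooth and non-decreasing. Gaussian integration by parts gives

$$\sqrt w\,(\eta^w)'(y)=\mathbb E\big[g\,\tilde\eta(y+\sqrt w g)\big].$$

By Cauchy–Schwarz, the variance of $\tilde\eta(y+\sqrt wg)$ is at least $w\,(\eta^w)'(y)^2$. Split the error of $\tilde\eta(Y+\sqrt wg)$ into its conditional mean and variance given $(X,Y)$. Together with (4), this yields

$$R(\eta^w,\tau)+w\,\mathbb E(\eta^w)'(Y)^2\ \le\ m(\tau^2+w)\ <\ a_0+\delta w. \tag{16}$$

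By (3) and (4), we also have $\mathbb E(\eta^w)'(Y)=m(\tau^2+w)/(\tau^2+w)<\delta$.

**Step 2: three strict inequalities.** Let $\mathcal K$ be the convex set of smooth non-decreasing $\eta$ with $\eta(Y),\eta'(Y)\in L^2$ and $\mathbb E\eta'(Y)<\delta$. It contains $0$ and every $\eta^w$. We claim that some $\eta\in\mathcal K$ satisfies

$$R(\eta,\tau)<\delta(\tau^2-\sigma^2),\qquad \mathbb E\eta'(Y)<\delta,\qquad\mathbb E\eta'(Y)^2<\delta. \tag{17}$$

Suppose not. Both $R(\eta,\tau)$ and $\mathbb E\eta'(Y)^2$ are convex in $\eta$. Separation in $\mathbb R^2$ then gives $\alpha_1,\alpha_2\ge0$, not both zero, with

$$\alpha_1R(\eta,\tau)+\alpha_2\mathbb E\eta'(Y)^2\ge\alpha_1a_0+\alpha_2\delta\qquad(\eta\in\mathcal K).$$

If $\alpha_1=0$, this fails for $\eta=0$. If $\alpha_2=0$, it fails for $\eta^w$ with small $w$, because $m(\tau^2)<a_0$. Otherwise it contradicts (16) with $w=\alpha_2/\alpha_1$. This proves the claim.

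**Step 3: regularization.** Let $\mathcal D$ be the set of denoisers with $\eta'=\iota+\chi$, where $\iota>0$ is constant and $\chi\in C_c^\infty(\mathbb R)$ is nonnegative and not identically zero. This set is closed under convex combinations and positive scaling. Its members are not real analytic, so they are steerable at every $\tau$.

Take smooth compactly supported cutoffs $0\le\chi_k\uparrow1$ with $\chi_1\not\equiv0$. For $\eta$ as in (17), the functions

$$\eta(0)+\int_0^y\big(\eta'\chi_k+(1+\chi_1)/k\big)$$

belong to $\mathcal D$. By dominated convergence, they satisfy (17) for large $k$.

**Step 4: the curve.** Put $\bar\tau^2=\sigma^2+\mathbb EX^2/\delta$. Since $\mathcal E_*<\mathbb EX^2$, we can choose $\tau_1\in(\tau_*,\bar\tau)$ with $\delta(\tau_1^2-\sigma^2)<\mathcal E$.

For fixed $\eta\in\mathcal D$, the conditions (17) are open in $\tau$. For fixed $\tau$, they are convex in $\eta$. A finite partition of unity on $[\tau_1,\bar\tau]$ therefore gives a continuous family $\bar\eta_\tau\in\mathcal D$ satisfying (17).

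The strictly convex quadratic $c\mapsto R(c\bar\eta_\tau,\tau)$ equals $\delta(\bar\tau^2-\sigma^2)$ at $c=0$. At $c=1$ it is below $\delta(\tau^2-\sigma^2)$. Hence it equals $\delta(\tau^2-\sigma^2)$ at a unique $c(\tau)\in[0,1)$. This root is continuous in $\tau$, positive for $\tau<\bar\tau$, and zero at $\bar\tau$.

The pairs $(\tau,c(\tau)\bar\eta_\tau)$ with $\tau<\bar\tau$ are admissible and steerable. Start so close to $\bar\tau$ that $c(\tau)\sup\bar\eta_\tau'<1$, and let $\tau$ decrease to $\tau_1$. □

### 4.2. Proof of Lemma 2

*Proof.* Put $\mathbf u_j=\mathbf x(j)-\mathbf x^*$ and $\mathbf r_j=\mathbf A\mathbf u_j-\mathbf e$, so that $\mathbf b_j=\mathbf A^{\mathrm T}\mathbf r_j$. Define $\mathsf u_j,\mathsf r_j$ likewise. All $o(1)$ terms below are in probability. We prove the following by induction on $n$.

1. The joint empirical law of $\mathbf x^*$, $(\mathbf u_j)_{j\le n}$ and $(\mathbf b_j)_{j<n}$ converges to its counterpart.
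2. The Gram matrix of $\mathbf e$ and $(\mathbf r_j)_{j<n}$ converges to its counterpart.
3. The variables $(\mathsf u_j)_{j\le n}$ and $(\mathsf b_j)_{j<n}$ are functions of $X$ and $(\mathsf r_j)_{j<n}$. Moreover, $\mathsf r_j\in\operatorname{span}(g_0,U\mathsf u_0,\dots,U\mathsf u_j)$ for $j<n$.

For $n=0$ this is the law of large numbers.

We first remove degenerate multiplications. Suppose a vector to be multiplied by $\mathbf A$ has a counterpart that is a linear combination of the counterparts of vectors already multiplied. We then skip the product and use the same combination of earlier products. We do likewise for $\mathbf A^{\mathrm T}$. Since $\|\mathbf A\|_{\rm op}$ is bounded in probability and the updates are Lipschitz, this changes all later vectors by $o(1)$. The vectors actually multiplied now have nonsingular limiting Gram matrices, so the coefficients of projections onto their spans converge.

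Condition on $\mathbf x^*$, $\mathbf e$ and the products computed so far. The block of $\mathbf A$ between the orthogonal complements of those two spans is a fresh Gaussian matrix.

*Multiplication by $\mathbf A$.* Let $\mathbf u^\perp$ be the component of $\mathbf u_n$ orthogonal to the vectors already multiplied by $\mathbf A$. Then $\mathbf A\mathbf u^\perp$ has two parts. The first is a combination of earlier $\mathbf r_j$, determined by

$$\langle\mathbf r_j,\mathbf A\mathbf u^\perp\rangle=\langle\mathbf b_j,\mathbf u^\perp\rangle\to\langle\mathsf r_j,\mathsf A\mathsf u^\perp\rangle.$$

The second is a fresh Gaussian vector. It has norm $\|\mathsf u^\perp\|+o(1)$, and its inner products with $\mathbf e$ and the earlier $\mathbf r_j$ are $o(1)$.

In the model, $\mathsf A\mathsf u^\perp=\delta^{-1/2}\Pi\mathsf u^\perp+U\mathsf u^\perp$. By item 3, the first term lies in the span of the earlier $\mathsf r_j$. The second has norm $\|\mathsf u^\perp\|$ and is orthogonal to $\mathsf e$ and to the earlier $\mathsf r_j$. The two decompositions match. This extends item 2 and the last assertion of item 3.

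*Multiplication by $\mathbf A^{\mathrm T}$.* Let $\mathbf r^\perp$ be the component of $\mathbf r_n$ orthogonal to the vectors already multiplied by $\mathbf A^{\mathrm T}$. Again $\mathbf A^{\mathrm T}\mathbf r^\perp$ has two parts. The first is a combination of $(\mathbf u_j)_{j\le n}$, determined by

$$\langle\mathbf u_j,\mathbf A^{\mathrm T}\mathbf r^\perp\rangle=\langle\mathbf r_j+\mathbf e,\mathbf r^\perp\rangle\to\langle\mathsf u_j,\mathsf A^*\mathsf r^\perp\rangle.$$

Up to $o(1)$ in norm, the second is an independent vector with i.i.d. $\mathcal N(0,\|\mathsf r^\perp\|^2/\delta)$ entries.

In the model, $\mathsf A^*\mathsf r^\perp=U^*\mathsf r^\perp+\delta^{-1/2}\mathsf r^\perp$. The first term lies in the span of $(\mathsf u_j)_{j\le n}$. The second is a centered Gaussian of that same variance, independent of $X$ and the earlier $\mathsf r_j$. These decompositions also match. The law of large numbers and the Lipschitz update now extend items 1 and 3. □

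### 4.3. Proof of Lemma 3

*Proof.* Let $\mathcal S$ be the sphere $\|h\|^2=\delta(\tau^2-\sigma^2)$ in $\mathcal H$. Its radius is positive by (5), since $\eta$ is strictly increasing. For $h\in\mathcal S$, the variable $Z_h=\delta^{-1/2}(\mathsf e-Uh)$ lies in $\mathcal G$ and has variance $\tau^2$. By (5), the map

$$\Phi(h)=\eta(X+Z_h)-X$$

sends $\mathcal S$ into itself.

Let $\varrho$ be the correlation of $Z_h$ and $Z_{h'}$. Given $X$, expand $g\mapsto\eta(X+\tau g)$ in orthonormal Hermite polynomials, with coefficients $a_k(X)$. Since $1-\varrho^k\le k(1-\varrho)$,

$$\|\Phi(h)-\Phi(h')\|^2=2\sum_k\mathbb Ea_k^2\,(1-\varrho^k)\le2(1-\varrho)\tau^2\,\mathbb E\eta'(Y)^2=\frac{\mathbb E\eta'(Y)^2}{\delta}\|h-h'\|^2.$$

So $\Phi$ is a contraction of $\mathcal S$ and has a unique fixed point.

For continuity, rescale $h_s$ to a point $\tilde h$ on the sphere of a nearby parameter $s'$. Then $\|\Phi_{s'}(\tilde h)-\tilde h\|\to0$ as $s'\to s$. The contraction constants stay bounded away from one, so $h_{s'}\to h_s$.

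At the fixed point, Gaussian integration by parts and (10) give

$$\Pi h=\delta(1-\mu)Z,\qquad U^*Z=-\delta^{-1/2}h. \tag{18}$$

Hence $\mathsf e-\mathsf Ah=\sqrt\delta\,\mu Z$, and

$$\mathsf A^*(\mathsf e-\mathsf Ah)=\mu(Z-h)=\mu\big(Y-\eta(Y)\big)=f(z).$$

This says that $\Gamma_f(z)=0$. □

### 4.4. Proof of Lemma 4

*Proof.* Let $\mathcal G'$ be the orthogonal complement of $Z$ in $\mathcal G$, with projection $\Pi'$. The elements of $\mathcal G'$ are independent of $(X,Z)$. By (18),

$$\|\Pi'U\xi\|^2=\|\xi\|^2-\frac{\langle\xi,h\rangle^2}{\delta\tau^2}.$$

For $0<\omega<1$ we have $\|u+v\|^2\ge\omega\|u\|^2-\frac{\omega}{1-\omega}\|v\|^2$. Apply this to $\Pi'\mathsf A\xi=\Pi'U\xi+\delta^{-1/2}\Pi'\xi$. With $D=d+\omega$, we get

$$\langle(\mathsf A^*\mathsf A+d)\xi,\xi\rangle\ge\mathbb E[D\xi^2]-\frac{\omega}{(1-\omega)\delta}\|\Pi'\xi\|^2-\frac{\omega}{\delta\tau^2}\langle\xi,h\rangle^2. \tag{19}$$

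By (6), $d_0+\mu=\mu/\eta'(Y)$ and $\inf f'>-\mu$. For $\nu\ge0$ and $\omega>\max\{0,-\inf f'\}$, define

$$D_\nu=d_0+\nu+\omega,\qquad \psi_\nu(\omega)=\mathbb E[\omega/D_\nu]-\delta(1-\omega).$$

Differentiation gives

$$\omega\psi_\nu'(\omega)=\psi_\nu(\omega)+\delta-\mathbb E[\omega^2/D_\nu^2]. \tag{20}$$

In particular, $\psi_0(\mu)=0$ and $\mu\psi_0'(\mu)=\delta-\mathbb E\eta'(Y)^2>0$. Fix $\omega$ slightly below $\mu$. Then $\omega+\inf f'>0$ and

$$\frac{\omega}{(1-\omega)\delta}\,\mathbb E[1/D_0]<1. \tag{21}$$

For any $\xi$, there is a standard Gaussian $g\in\mathcal G'$ with $\|\Pi'\xi\|=\langle\xi,g\rangle$. For small $\epsilon_0$, both $D$ and $D_0$ exceed a constant $c_0>0$. Since $g$ is independent of $D_0$ and $\mathbb Eg^4=3$,

$$\|\Pi'\xi\|^2\le\mathbb E[D\xi^2]\,\mathbb E[g^2/D]\le\mathbb E[D\xi^2]\Big(\mathbb E[1/D_0]+\sqrt3\,\epsilon_0/c_0^2\Big).$$

For small $\epsilon_0$, combining this with (19) and (21) proves (11).

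Now let the pair be stable, and take $d=d_0$. By (7), we may choose $\omega$ so close to $\mu$ that also

$$\frac{\omega}{\delta\tau^2}\,\mathbb E[h^2/D_0]<1. \tag{22}$$

The vectors $g/\sqrt{D_0}$ and $h/\sqrt{D_0}$ are orthogonal. Apply Bessel's inequality to $\sqrt{D_0}\,\xi$ and these two directions. By (21) and (22), the two subtracted terms in (19) sum to at most $\vartheta\,\mathbb E[D_0\xi^2]$ for a fixed $\vartheta<1$. Hence $H_0\succeq(1-\vartheta)c_0I$. □

### 4.5. Proof of Lemma 5

*Proof.* We keep the notation of Section 4.4. First we choose $\omega\in[\mu,1)$ such that $D=d_0+\nu+\omega$ satisfies

$$\mathbb E[1/D]=\delta(1-\omega)/\omega,\qquad \omega^2\,\mathbb E[1/D^2]<\delta. \tag{23}$$

If $\nu=0$, take $\omega=\mu$. If $\nu>0$, then $\psi_\nu(\mu)<0<\psi_\nu(1)$, so $\psi_\nu$ has a root $\omega\in(\mu,1)$. As a function of $t=1/\omega\in[1,1/\mu]$,

$$\psi_\nu=\mathbb E\frac1{1+t(d_0+\nu)}+\frac\delta t-\delta$$

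is convex, and it is negative at $t=1/\mu$. Its derivative in $t$ at the root is therefore negative. Thus $\psi_\nu'(\omega)>0$, and (20) gives (23).

Next we find the form of $\zeta$. Define two elements of $\mathcal G$ by

$$q=\mathsf A\zeta,\qquad k=q-\omega U\zeta=(1-\omega)U\zeta+\delta^{-1/2}\Pi\zeta.$$

The eigenvalue equation (12) becomes

$$\zeta=-\big(U^*k+\delta^{-1/2}q\big)/D. \tag{24}$$

Put $q'=\Pi'q$ and $k'=\Pi'k$. Since $D$ is a function of $Y$, independence gives

$$\Pi'(q/D)=\mathbb E[1/D]\,q',\qquad \Pi'(h/D)=0.$$

By (18), $U^*(k-k')$ is a multiple of $h$. Applying $\Pi'$ to (24) therefore yields

$$\delta^{-1/2}\Pi'\zeta=-\delta^{-1/2}\Pi'\big((U^*k')/D\big)-\frac{1-\omega}{\omega}\,q'.$$

On the other hand, the definition of $k$ gives

$$k'=\frac{1-\omega}{\omega}(q'-k')+\delta^{-1/2}\Pi'\zeta.$$

The terms in $q'$ cancel, leaving $k'=-\omega\delta^{-1/2}\Pi'((U^*k')/D)$. Take the inner product with $k'$, which is independent of $D$:

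$$\|k'\|^2\le\omega\delta^{-1/2}\|U^*k'\|\,\|k'/D\|\le\sqrt{\omega^2\mathbb E[1/D^2]/\delta}\ \|k'\|^2.$$

By (23), $k'=0$. Hence $U^*k$ is a multiple of $h$, and (24) takes the form

$$\zeta=(\alpha_1h+\alpha_2Z+g)/D,\qquad g\in\mathcal G'.$$

Since $\langle g/D,h\rangle=0$ while $\langle\zeta,h\rangle\ne0$, we have $(\alpha_1,\alpha_2)\ne(0,0)$. Conditioning on $Y$ gives

$$D\,\mathbb E[\zeta\mid Y]=\alpha_1\big(\eta(Y)-\hat\eta_\tau(Y)\big)+\alpha_2\big(Y-\hat\eta_\tau(Y)\big).$$

The right side is a continuous function of $Y$, and $Y$ has full support. If $\alpha_1\ne0$, this function is not identically zero because the pair is steerable. If $\alpha_1=0$, it is not identically zero by (3), because the density $p_Y$ is not constant.

Thus $\mathbb E[\zeta\mid Y]\ne0$. The variables $z=\eta(Y)$ and $Y$ generate the same $\sigma$-field, and $C_c^\infty(\mathbb R)$ is dense in $L^2$ of the law of $z$. The lemma follows. □

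### 4.6. Proof of Lemma 6

*Proof.* Let $h,d_0,H_0$ belong to the parameter $s$, and put $\xi=\mathsf x-z_{s'}$. By Lemma 3,

$$\Gamma_{f_{s'}}(\mathsf x)=H\xi,\qquad H=\mathsf A^*\mathsf A+d,\qquad d=\int_0^1f_{s'}'(z_{s'}+\theta\xi)\,d\theta.$$

In this proof, $o(1)$ refers to $(s',\xi)\to(s,0)$. The multipliers $d$ are uniformly bounded, converge to $d_0$ in $L^2$, and satisfy $d\ge\inf f_s'-o(1)$. So (11) applies to $H$. By dominated convergence, $Hu\to H_0u$ for each fixed $u\in\mathcal H$.

*Case 1: $H_0$ is bounded below by a positive constant.* This case includes all stable pairs. Put $u=H_0^{-1}h$, so that $\langle u,h\rangle>0$. Write $\xi=bu+\xi'$ with $\xi'\perp h$. Since $Hu=h+o(1)$,

$$\langle H\xi,\xi\rangle\ge b^2\langle u,h\rangle+c\|\xi'\|^2-o(1)(b^2+\|\xi'\|^2)\ge c_1\|\xi\|^2$$

for some $c_1>0$. With $\phi=0$ and any $\zeta$, the norm of $\xi$ decays exponentially while it is small. This proves the claim.

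*Case 2: (12) holds.* The pair is then not stable, so it is steerable. By Lemma 5, we can choose $\phi$ with $\langle\zeta,\phi(z_s)\rangle=\nu+1$.

Write $\xi=a\zeta+\xi_\perp$ with $\xi_\perp\perp\zeta$. Choose $b$ such that $\xi_\perp-b\zeta\perp h$, and apply (11) to this vector. Since $H\zeta=-\nu\zeta+o(1)$,

$$c(\|\xi_\perp\|^2+b^2)\le\langle H\xi_\perp,\xi_\perp\rangle-\nu b^2+o(1)(\|\xi_\perp\|^2+b^2).$$

Hence $\langle H\xi_\perp,\xi_\perp\rangle\ge(c/2)\|\xi_\perp\|^2$.

Along (13) we have $\dot\xi=-H\xi-a\phi(\mathsf x)$. Since $H$ and $\phi$ are bounded, there is a constant $C_1>0$ with

$$\frac12\frac{d}{dt}\|\xi\|^2\le-\frac c4\|\xi\|^2+C_1a^2.$$

Moreover,

$$\dot a=-\langle H\zeta,\xi\rangle-a\langle\zeta,\phi(\mathsf x)\rangle=-a+o(1)\|\xi\|.$$

Put $W=\|\xi\|^2+C_1a^2$. For $s'$ near $s$ and $\xi$ in a fixed small ball, the last two displays give $\dot W\le-(c/4)\|\xi\|^2$. Also $\|\xi\|^2\le W\le(1+C_1)\|\xi\|^2$. A solution that starts in a sufficiently small ball therefore stays in the fixed ball and decays exponentially, uniformly in $s'$. □

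### 4.7. Proof of Theorem 1

*Proof.* Cover $[0,1]$ by finitely many neighborhoods from Lemma 6. This gives common constants $r,C,c$ and finitely many pairs $(\zeta,\phi)$. Fix $\rho\in(0,r/2]$. By continuity, choose $0=s_0<\dots<s_k=1$ with

$$\|z_{s_j}-z_{s_{j-1}}\|\le\rho,\qquad |f_{s_j}-f_{s_{j-1}}|_{\mathcal C}\le\varepsilon.$$

We build a trajectory in $\mathcal H$ starting from $0$. In stage $0$, run $\dot{\mathsf x}=-\Gamma_{f_0}(\mathsf x)$. Since $\inf f_0'>0$, this converges to $z_0$. Stop at a time at least one, when the distance to $z_0$ is at most $\rho$.

In stage $j\ge1$, run (13) with $s'=s_j$ and a corresponding pair $(\zeta_j,\phi_j)$. Give the stage a length $T_1\ge1$ with $Ce^{-cT_1}\le1/2$. By induction, the stage starts within $2\rho$ of $z_{s_j}$, stays within $2C\rho$, and ends within $\rho$.

On stage $j\ge1$, define

$$a(t)=\langle\zeta_j,\mathsf x_t-z_{s_j}\rangle,\qquad f^t=f_{s_j}+a(t)\phi_j.$$

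These are deterministic functions of time, and $\dot{\mathsf x}_t=-\Gamma_{f^t}(\mathsf x_t)$. The quantities

$$|a(t)|,\qquad|\dot a(t)|,\qquad\|\Gamma_{f^t}(\mathsf x_t)\|,\qquad\big|\,\|\mathsf x_t-X\|^2-\delta(\tau_{s_j}^2-\sigma^2)\big|$$

are all $O(\rho)$, with constants independent of the partition. For small $\rho$ we obtain an $\varepsilon$-schedule, and the trajectory satisfies the counterpart of (14) with $\varepsilon/2$. If all pairs are stable, then every $\phi_j$ is zero and we may set $a\equiv0$.

It remains to pass to (8). Fix the schedule. With probability tending to one, $\|\mathbf A\|_{\rm op}$, $\|\mathbf x^*\|$ and $\|\mathbf y\|$ are bounded by fixed constants. On this event, $\nabla G_t$ is Lipschitz in $\mathbf x$. On bounded sets it is also Lipschitz in $t$ within each stage. The constants do not depend on $N$, and the same bounds hold for $\Gamma_{f^t}$ on $\mathcal H$.

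By Gronwall's inequality, in both spaces the Euler scheme with step $\kappa$ stays within $O(\kappa)$ of the flow on $[0,T]$. Hence, for every $\kappa\le\kappa_0$, the iterate $\mathbf x(n)$ is within $O(\kappa_0)$ of the iterate with step $\kappa_0$ and index $\lfloor n\kappa/\kappa_0\rfloor$.

Lemma 2 applies to the finitely many iterates with step $\kappa_0$. Their errors, and the norms of $\nabla G_t$ at them, converge in probability to the values in the model. The convergence is uniform in $t$, because $f^t$ ranges over a bounded subset of a finite-dimensional subspace of $\mathcal C$. Choosing $\kappa_0$ small gives (14). □

### 4.8. Proof of Corollary 1

*Proof.* We use Gordon's theorem [23]. Let $\Omega$ be a fixed closed subset of the Euclidean unit sphere, and let $w(\Omega)=\mathbb E\max_{\mathbf h\in\Omega}\mathbf g^{\mathrm T}\mathbf h$ for a standard Gaussian vector $\mathbf g$. For $u>0$, with probability at least $1-e^{-u^2/2}$,

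$$\sqrt M\min_{\mathbf h\in\Omega}\|\mathbf A\mathbf h\|_2\ge\sqrt{M-1}-w(\Omega)-u.$$

Let $S$ be the support of $\mathbf x^*$, so that $|S|/N\to\mathbb P(X\ne0)<\delta$. Take

$$\Omega=\{\mathbf h:\ \|\mathbf h\|_2=1,\ \|\mathbf h_{S^c}\|_1\le c\sqrt N\}.$$

Truncate the entries of $\mathbf g_{S^c}$ at a level $t$, and use $\mathbb E(|g|-t)_+^2\le e^{-t^2/2}$. This gives

$$w(\Omega)\le\sqrt{|S|}+(tc+e^{-t^2/4})\sqrt N.$$

Choose $t$ large and then $c\in(0,1]$ small. With probability tending to one, $\|\mathbf A\mathbf h\|_2$ is then bounded below on $\Omega$ by a positive constant. Consequently, for a constant $C>0$,

$$\|\mathbf h_{S^c}\|_1/N+C\|\mathbf A\mathbf h\|\ge c\|\mathbf h\|\qquad\text{for all }\mathbf h. \tag{25}$$

For $f$ in (15), $\mathbb Ef(X)^2\to0$ as $\beta\to\infty$. Fix $\beta$ and $B$ so that, with probability tending to one, $\|f(\mathbf x^*)\|\le c/4$ and $\|\mathbf A\|_{\rm op}\le B$.

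Put $\mathbf h=\mathbf x-\mathbf x^*$. The vector equal to $f(\mathbf x^*)$ on $S$ and to $\operatorname{sign}(\mathbf h)$ on $S^c$ is a generalized gradient of the penalty at $\mathbf x^*$. Since $F(u)+\beta u^2/2$ is convex, (25) gives, for $\|\mathbf h\|\le a_0:=c/(4\beta)$,

$$\langle f(\mathbf x),\mathbf h\rangle\ge\frac{\|\mathbf h_{S^c}\|_1}{N}-\frac c4\|\mathbf h\|-\beta\|\mathbf h\|^2\ge\frac c2\|\mathbf h\|-C\|\mathbf A\mathbf h\|.$$

Suppose that $\|\mathbf h\|\le a\le a_0$. Take

$$\kappa=c_1a,\qquad \lambda=\frac{2C^2}{ca},\qquad c_1=\frac c8\min\{1,(CB)^{-2}\}.$$

Then $4\kappa\lambda B^2\le1$. The next error is $\mathbf h^+=\mathbf h-\kappa(f(\mathbf x)+2\lambda\mathbf A^{\mathrm T}\mathbf A\mathbf h)$. Using $\|f(\mathbf x)\|\le1$,

$$\begin{aligned}\|\mathbf h^+\|^2&\le\|\mathbf h\|^2-\kappa c\|\mathbf h\|+2\kappa\big(C\|\mathbf A\mathbf h\|-\lambda\|\mathbf A\mathbf h\|^2\big)+2\kappa^2\\&\le\|\mathbf h\|^2-cc_1a\|\mathbf h\|+cc_1a^2/2\\&\le(1-cc_1/2)\,a^2.\end{aligned}$$

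The last step uses convexity in $\|\mathbf h\|\in[0,a]$ and $cc_1\le1$.

Since $\mathcal E_*=0$, Theorem 2 supplies an iterate with $\|\mathbf h\|\le a_0$. In the $n$th further step, use $a=a_0(1-cc_1/2)^{n/2}$. By induction, the error is bounded by this geometric sequence. □

## 5. EXAMPLE

Let $X$ be zero with probability $1-p$ and standard normal with probability $p\in(0,1)$. This is the i.i.d. version of the signal model in the simulations of [1].

Revealing the support can only reduce the denoising error, so $m(v)\ge pv/(1+v)$ and $\delta_*\ge p$. In the noiseless case, Corollary 1 therefore gives exact recovery for every $\delta>\delta_*$. For $\delta<\delta_*$, Proposition 1 gives a positive error floor for any bounded number of first order iterations. For comparison, numerical evaluations at $p=0.4$ put $\delta_*$ near $0.59$ and the $\ell_1$ threshold near $0.75$ [4].

For this signal law, the correction can be omitted under an explicit condition.

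**Proposition 2.** *Let $X$ be as above and $\sigma\ge0$. Suppose that*

$$\mathbb E\hat\eta_\tau'(Y)^2+\delta\,\mathbb E\hat\eta_\tau'(Y)\le\delta\qquad\text{for all }\tau>\tau_*. \tag{26}$$

*Then Theorem 2 holds with uncorrected schedules.*

*Proof.* Put

$$v=\tau^2,\qquad u=\frac{y^2}{2v(1+v)},\qquad \pi=\Big(1+\frac{1-p}{p}\sqrt{1+1/v}\;e^{-u}\Big)^{-1}.$$

Then

$$\hat\eta_\tau(y)=\frac{y\pi}{1+v},\qquad \hat\eta_\tau'(y)=\frac{\pi+2u\pi(1-\pi)}{1+v}.$$

So $\hat\eta_\tau$ is a denoiser, it is continuous in $\tau$ as an element of $\mathcal C$, and $\sup\hat\eta_\tau'\to0$ as $\tau\to\infty$.

For $\tau>\tau_*$, put

$$\Delta=\delta(\tau^2-\sigma^2)-m(\tau^2)\in(0,\delta\tau^2),\qquad \eta=\hat\eta_\tau+\sqrt\Delta.$$

Then $R(\eta,\tau)=\delta(\tau^2-\sigma^2)$, and the two inequalities in (5) follow from (3), (4) and (26). By (3) and (26),

$$\mathbb E[\eta'(Y)(\eta(Y)-X)^2]=\tau^2\,\mathbb E\hat\eta_\tau'(Y)^2+\Delta\,\mathbb E\hat\eta_\tau'(Y)<\delta\tau^2.$$

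All these pairs are therefore stable. Let $\tau$ decrease from a large value to a value just above $\tau_*$, and apply Theorem 1. □

For $\sigma>0$ and $\tau\ge\sigma$, we have $\mathbb E\hat\eta_\tau'(Y)^2\le3p/\sigma^4$ and $\mathbb E\hat\eta_\tau'(Y)\le p/(p+\sigma^2)$. A crude sufficient condition for (26) is thus $\delta\ge3p(p+\sigma^2)/\sigma^6$.

## 6. CONCLUSION

We considered Gaussian measurements at a fixed sampling rate and signals with a known i.i.d. law. In this setting, gradient descent on regularized least squares with a suitably scheduled separable penalty comes arbitrarily close to the best error of any first order method with a bounded number of iterations. The gap left by convex penalties can therefore be closed without leaving the framework (2). Two questions remain open: whether the tuned correction can be dropped for Bernoulli–Gaussian signals at every sampling rate above $\delta_*$, and how close a single fixed penalty can come to the same limit.
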